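\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}
\usepackage[shortlabels]{enumitem}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\bos}[1]{\boldsymbol{#1}}
\newcommand{\bp}{\bos{p}}
\newcommand{\bq}{\bos{q}}
\newcommand{\bmm}{\bos{m}}
\newcommand{\bj}{\bos{j}}
\newcommand{\bu}{\bos{u}}
\newcommand{\bx}{\bos{x}}
\newcommand{\by}{\bos{y}}
\newcommand{\pr}{\mathcal{P}^\downarrow_d}

\begin{document}

\title{The exact cost of a tensor-product precursor to supermodularity on the majorization lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The direct sum of the meet and join of two distributions is majorized by the direct sum of the distributions themselves. We determine how far this precursor to supermodularity extends to tensor products. With $\bu_K$ uniform on $K$ outcomes, the relation $(\bp\wedge\bq)\otimes(\bp\vee\bq)\otimes\bu_K\prec\bp\otimes\bq$ holds for all $\bp,\bq$ on $d$ outcomes if and only if $d\le 2K(2K-1)$. If a catalyst or many copies are allowed, the exact condition for $K\ge2$ is $d\le16K(K-1)+1$. The partial sums in the single-copy relation never fail by more than $1/4$, and the worst failure tends to $1/4$ whenever $K=o(\sqrt d)$. We characterize the sums of continuous concave functions that obey the tensor-product inequality at every scale. Finally, a correlation inequality for Tsallis entropies shows that, for fixed $\alpha\in(0,1)$ and $d\to\infty$, the largest violation of supermodularity by the R\'enyi entropy is $\frac12\log d-\frac{2}{1-\alpha}+o(1)$ bits.
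\end{abstract}

\begin{IEEEkeywords}
Majorization lattice, tensor product, supermodularity, R\'enyi entropy, Tsallis entropy, catalysis.
\end{IEEEkeywords}

\section{Introduction}

Majorization compares probability distributions by how concentrated they are, and a single majorization relation yields an inequality for every Schur-concave function~\cite{MOA}. Sorted distributions form a lattice under this order~\cite{Bapat,CV}, and Cicalese and Vaccaro proved that the Shannon entropy is supermodular and subadditive on it~\cite{CV}. St\'evins, Jabbour, Deside and Cerf~\cite{SJDC} traced supermodularity to the relation
\begin{equation}\label{eq:sum}
(\bp\wedge\bq)\oplus(\bp\vee\bq)\prec\bp\oplus\bq,
\end{equation}
which they call a \emph{majorization precursor}. Before turning to direct sums, they mention that a precursor might compare tensor products. The candidate is
\begin{equation}\label{eq:tensor}
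(\bp\wedge\bq)\otimes(\bp\vee\bq)\overset{?}{\prec}\bp\otimes\bq.
\end{equation}
This relation would have an operational meaning. For Schmidt vectors of entangled pure states, the meet is the optimal common resource~\cite{Bosyk} and the join is the optimal common product~\cite{Deside}. By Nielsen's theorem~\cite{Nielsen}, Eq.~\eqref{eq:tensor} says that these two states can together be converted into the original pair by local operations and classical communication.

Eq.~\eqref{eq:tensor} cannot hold in general, since it would make every R\'enyi entropy supermodular. Supermodularity holds for orders $\alpha\ge1$~\cite{SJDC,YS}, but numerical counterexamples for $0<\alpha<1$ are reported in Ref.~\cite{SJDC}, and Yadav and Shkel proved that it fails at each such order~\cite{YS}. Related work treats the Sharma--Mittal entropies~\cite{BV} and the equality cases for $\alpha>1$~\cite{HKD}. To our knowledge, the size of the failure has not been determined, either for Eq.~\eqref{eq:tensor} or for the R\'enyi entropies.

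In this paper, we find in every dimension the smallest uniform factor that makes Eq.~\eqref{eq:tensor} true for all pairs. In entanglement terms, the conversion costs $\frac12\log d-1+o(1)$ additional ebits in the worst case, and $\frac12\log d-2+o(1)$ ebits with a catalyst. One ebit, for example, suffices exactly up to $d=12$ without a catalyst and up to $d=33$ with one.

\medskip
\noindent
{\bf Layout of the paper and summary of the results:} Section~\ref{sec:pre} fixes notation and introduces the extremal examples. Section~\ref{sec:tensor} proves the threshold $d\le2K(2K-1)$ (Theorem~\ref{th:exact}) and the optimal error $1/4$ (Theorem~\ref{th:error}). It also shows that, for continuous concave $\varphi$, the function $\sum_i\varphi(x_i)$ obeys the inequality predicted by Eq.~\eqref{eq:tensor} at every scale exactly when $z^2\varphi''(z)$ is concave (Theorem~\ref{th:class}). Section~\ref{sec:entropies} proves a correlation inequality for Tsallis entropies (Theorem~\ref{th:harris}). From it we obtain the asymptotically sharp R\'enyi defect (Theorem~\ref{th:renyi}) and the catalytic threshold for $K\ge2$ (Theorem~\ref{th:cat}). Section~\ref{sec:conclusion} concludes.

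\section{Preliminaries}\label{sec:pre}

Let $\pr$ be the set of probability vectors of length $d\ge2$ with non-increasing entries, and let $\bu_K$ be the uniform distribution on $K$ outcomes. Vectors are padded with zeros when necessary, and $\log$ is in base $2$.

The \emph{Lorenz curve} $L_{\bx}:[0,\infty)\to[0,1]$ of a distribution $\bx$ equals, at an integer $s$, the sum of the $s$ largest entries, and it is linear between integers. Equivalently, $L_{\bx}(s)$ is the maximum of $\sum_iw_ix_i$ over weights $w_i\in[0,1]$ with $\sum_iw_i\le s$. We write $\bx\prec\by$ if $L_{\bx}\le L_{\by}$. Tensor products preserve this order, and
\begin{equation}\label{eq:stretch}
L_{\bx\otimes\bu_K}(Ks)=L_{\bx}(s).
\end{equation}
The function $f_{\bx}(t)=\sum_i\min\{x_i,t\}$ is dual to the Lorenz curve:
\begin{equation}\label{eq:dual}
\begin{aligned}
1-f_{\bx}(t)&=\max_{s\ge0}\,[L_{\bx}(s)-ts],\\
1-L_{\bx}(s)&=\max_{t\ge0}\,[f_{\bx}(t)-ts].
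\end{aligned}
\end{equation}

For $\bp,\bq\in\pr$, we denote the meet (greatest lower bound) by $\bmm=\bp\wedge\bq$ and the join (least upper bound) by $\bj=\bp\vee\bq$. We also put
\begin{gather*}
P=L_{\bp},\qquad Q=L_{\bq},\\
M=\min\{P,Q\},\qquad B=\max\{P,Q\}.
\end{gather*}
Then $L_{\bmm}=M$ at the integers, and $L_{\bj}$ is the least concave majorant of $B$~\cite{CV,YS}. In particular,
\begin{equation}\label{eq:touch}
L_{\bj}(i)=B(i)\quad\text{if } i\in\{0,d\}\text{ or } j_i>j_{i+1}.
\end{equation}
A line lies above $L_{\bj}$ exactly when it lies above both $P$ and $Q$. Hence Eq.~\eqref{eq:dual} gives
\begin{equation}\label{eq:fmin}
f_{\bj}=\min\{f_{\bp},f_{\bq}\}.
\end{equation}

For $\alpha>0$, let $Z_\alpha(\bx)=\sum_ix_i^\alpha$. The R\'enyi and Tsallis entropies are
\begin{equation*}
H_\alpha=\frac{\log Z_\alpha}{1-\alpha},\qquad T_\alpha=\frac{Z_\alpha-1}{1-\alpha},
\end{equation*}
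with $H_0$, $H_1$, $H_\infty$ and $T_1$ defined as limits. Both are Schur-concave, and $H_\alpha$ is additive over tensor products. We use the following known inequalities.

\begin{lem}[\hspace{1sp}\cite{SJDC,YS}]\label{lem:known}
For $\bp,\bq\in\pr$ and $0<\alpha<1$,
\begin{align}
Z_\alpha(\bmm)&\ge Z_\alpha(\bp)+Z_\alpha(\bq)-Z_\alpha(\bj),\label{eq:super}\\
Z_\alpha(\bmm)&\le Z_\alpha(\bp)+Z_\alpha(\bq)-1.\label{eq:sub}
\end{align}
For $\alpha\in\{0\}\cup[1,\infty]$, we have $H_\alpha(\bmm)+H_\alpha(\bj)\ge H_\alpha(\bp)+H_\alpha(\bq)$.
\end{lem}

All our quantitative lower bounds come from one family of pairs. We write $a^{[n]}$ for $n$ entries equal to $a$.

\begin{lem}\label{lem:family}
Let $2\le\ell\le d$ and $0<\eta\le\frac12$, and take
\begin{equation*}
\bp=\Big(1-\eta,\big(\tfrac{\eta}{d-1}\big)^{[d-1]}\Big),\qquad\bq=\bu_\ell.
\end{equation*}
Then $\bj=\big(1-\eta,(\tfrac{\eta}{\ell-1})^{[\ell-1]}\big)$. If moreover $\eta\le1/\ell$, then
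\begin{equation*}
\bmm=\Big(\big(\tfrac1\ell\big)^{[\ell-1]},\ \tfrac1\ell-\tfrac{d-\ell}{d-1}\eta,\ \big(\tfrac{\eta}{d-1}\big)^{[d-\ell]}\Big).
\end{equation*}
\end{lem}

\begin{proof}
The stated vector $\bj$ majorizes $\bp$ and $\bq$. Its Lorenz curve is the smallest one with $L(1)\ge1-\eta$ and $L(\ell)=1$, so it is the join. If $\eta\le1/\ell$, then $M(i)=Q(i)$ for integers $i<\ell$ and $M(i)=P(i)$ for $i\ge\ell$, which gives $\bmm$.
\end{proof}

\section{Tensor-product precursors to supermodularity on the lattice}\label{sec:tensor}

\begin{theo}\label{th:exact}
Let $K\ge1$ be an integer. The relation
\begin{equation}\label{eq:main}
(\bp\wedge\bq)\otimes(\bp\vee\bq)\otimes\bu_K\prec\bp\otimes\bq
\end{equation}
holds for all $\bp,\bq\in\pr$ if and only if $d\le2K(2K-1)$.
\end{theo}

\noindent Every distribution on $K$ outcomes majorizes $\bu_K$. No other factor of that size can therefore do better, even if it depends on $\bp$ and $\bq$.

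\begin{proof}[Proof of necessity]
Let $\ell=2K$ and $d>\ell(\ell-1)$, and take the pair of Lemma~\ref{lem:family} with $\eta$ small. The $d$ products $j_1m_k$, together with the $\ell(\ell-1)$ products $j_im_k$ with $2\le i\le\ell$ and $k\le\ell$, have total mass at least $1-\eta^2$. Since $K(d+\ell(\ell-1))<\ell d$, we get
\begin{equation*}
L_{\bmm\otimes\bj\otimes\bu_K}(\ell d-1)\ge1-\eta^2.
\end{equation*}
On the other hand, $\bp\otimes\bq$ has $\ell d$ entries that exceed $\eta/(\ell d)$, so $L_{\bp\otimes\bq}(\ell d-1)<1-\eta/(\ell d)$. Thus Eq.~\eqref{eq:main} fails for $\eta\le1/(\ell d)$.
\end{proof}

\begin{proof}[Proof of sufficiency]
If $K=1$, then $d=2$ and all pairs are comparable, so the claim is trivial. Let $K\ge2$. By Eq.~\eqref{eq:stretch}, we must show that $L_{\bj\otimes\bmm}(s)\le L_{\bp\otimes\bq}(Ks)$. The right side is concave and non-decreasing in $s$, so it suffices to check the breakpoints of the left side. These are the values $s=|\mu|$, where
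\begin{equation*}
\mu=\{(i,k):j_im_k>t\}\neq\emptyset,\qquad t\ge0.
\end{equation*}
In three steps, we select at most $K|\mu|$ entries of $\bp\otimes\bq$, possibly fractionally, whose mass is at least that of $\mu$.

\smallskip
\noindent\emph{Step 1: decomposition into rows and columns.}
The set $\mu$ is a Young diagram. Let $a_1\ge a_2\ge\cdots$ be its row lengths and $b_1\ge b_2\ge\cdots$ its column lengths, and let $r$ be the largest integer with $(r,r)\in\mu$. The first $r$ rows and the first $r$ columns cover $\mu$, and they overlap in an $r\times r$ square. Hence
\begin{equation*}
|\mu|=\sum_{i\le r}(a_i+b_i)-r^2.
\end{equation*}
By the definition of $\mu$, Eq.~\eqref{eq:touch} applies at every $b_k$. With $\beta_i=B(i)-B(i-1)$, we therefore have
\begin{align}
L_{\bj\otimes\bmm}(|\mu|)&=\sum_km_kB(b_k)=\sum_{(i,k)\in\mu}\beta_im_k\nonumber\\
&=\sum_{i\le r}\big[\beta_iM(a_i)+m_iB(b_i)\big]-B(r)M(r).\label{eq:massmu}
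\end{align}
Now choose real numbers $x_i,y_i\in[r,d]$ for $i\le r$. In the matrix $(p_iq_k)$, select the first $x_i$ entries of row $i$ and the first $y_i$ entries of column $i$. This selection has size $C=\sum_{i\le r}(x_i+y_i)-r^2$, so
\begin{equation}\label{eq:masslambda}
L_{\bp\otimes\bq}(C)\ge\sum_{i\le r}\big[p_iQ(x_i)+q_iP(y_i)\big]-P(r)Q(r).
\end{equation}

The last terms of Eqs.~\eqref{eq:massmu} and~\eqref{eq:masslambda} are equal. To compare the sums, we use the comonotone coupling, which Ref.~\cite{YS} also uses to describe the meet and join. Let $U$ be uniform on $(0,1)$, and put
\begin{equation*}
I=\min\{i:P(i)\ge U\},\quad J=\min\{k:Q(k)\ge U\}.
\end{equation*}
Then $I$, $J$, $\min\{I,J\}$ and $\max\{I,J\}$ have laws $\bp$, $\bq$, $\bos\beta$ and $\bmm$. The support $\Gamma$ of $(I,J)$ is a chain in the coordinatewise order. From now on, set $a_i=b_i=x_i=y_i=0$ for $i>r$, and define
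\begin{equation*}
g(i,k)=Q(x_i)+P(y_k)-M(a_{\min\{i,k\}})-B(b_{\max\{i,k\}}).
\end{equation*}
It suffices to choose the $x_i$ and $y_i$ so that
\begin{equation}\label{eq:goal}
\mathbb{E}\,g(I,J)\ge0\qquad\text{and}\qquad C\le K|\mu|.
\end{equation}
Let $c_i=\max\{a_i,b_i\}$. Since $P+Q=M+B$ and $P,Q\ge M$, we have the following criterion.
\begin{itemize}
\item[$(\ast)$] If each of $x_i,y_k$ whose index is at most $r$ is at least $c_{\min\{i,k\}}$, then $g(i,k)\ge0$.
\end{itemize}

\smallskip
\noindent\emph{Step 2: the available size.}
Let $D=c_1\le d$, and define
\begin{align*}
W&=\min\{a_1,b_1\}-r+\sum_{i=2}^r(a_i+b_i-2r)\ge0,\\
\sigma&=Kr(r-1)-(r-K)D.
\end{align*}
Then $|\mu|=D+r(r-1)+W$, and hence
\begin{equation}\label{eq:budget}
K|\mu|=rD+KW+\sigma.
\end{equation}
Clearly $\sigma\ge0$ if $r\le K$. If $r>K$, the hypothesis $D\le2K(2K-1)$ gives
\begin{equation*}
\sigma\ge K(r-2K)(r-2K+1)\ge0,
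\end{equation*}
because $r$ is an integer.

\smallskip
\noindent\emph{Step 3: the selection.}
If $r=1$, take $x_1=y_1=D$. Then $(\ast)$ applies everywhere and $C=2D-1\le K|\mu|$. Assume now that $r\ge2$.

\smallskip
\noindent\underline{Case 1: neither $(1,r)$ nor $(r,1)$ lies in $\Gamma$.}
Put $D_k=D$ for $k<r$ and $D_r=c_2$. For $k\le r$, set
\begin{equation*}
(x_k,y_k)=\begin{cases}(c_k,D_k)&\text{if }(i,k)\in\Gamma\text{ for some }i<k,\\(D_k,c_k)&\text{otherwise.}\end{cases}
\end{equation*}
Both values are at least $c_k$. Let $i<k\le r$. If $(i,k)\in\Gamma$, then $y_k=D_k\ge c_i$. If $(k,i)\in\Gamma$, then the chain $\Gamma$ contains no $(i',k)$ with $i'<k$, so $x_k=D_k\ge c_i$. Thus $(\ast)$ applies on all of $\Gamma$. Moreover,
\begin{equation}\label{eq:cost1}
C=rD+\sum_{i=2}^r(c_i-r)+(c_2-r)\le rD+2W,
\end{equation}
which is at most $K|\mu|$ by Eq.~\eqref{eq:budget}.

\smallskip
In the remaining cases we may assume that $(1,r)\in\Gamma$, since exchanging $\bp$ and $\bq$ transposes $\Gamma$ and leaves $\mu$ unchanged. Every $(i,k)\in\Gamma$ with $i\ge2$ then has $k\ge r$. We always take $x_i=c_i$ for $2\le i\le r$ and $y_r\ge c_2$, so $(\ast)$ applies at all these points. Only the points $(1,k)$ need attention.

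\smallskip
\noindent\underline{Case 2: $P(b_r)\ge Q(b_r)$.}
Take $x_1=y_1=\dots=y_{r-1}=D$ and $y_r=c_2$. Criterion $(\ast)$ covers $(1,k)$ for $k\ne r$. Also $g(1,r)\ge0$, because $Q(D)\ge M(a_1)$ and $P(y_r)\ge P(b_r)=B(b_r)$. The size is again given by Eq.~\eqref{eq:cost1}.

\smallskip
In the last two cases we take $y_2=\dots=y_r=D$. Writing $x_1+y_1=a_1+b_1+z$, we then have
\begin{equation}\label{eq:cost2}
C\le rD+W+z.
\end{equation}

\noindent\underline{Case 3: $P(b_1)\ge Q(b_1)$.}
Take $x_1=a_1$ and $y_1=b_1$, so that $z=0$. We have $Q(x_1)\ge M(a_1)$, and $P(y_k)\ge P(b_1)=B(b_1)\ge B(b_k)$ for $k\le r$. Hence $g(1,k)\ge0$ for all $k$.

\smallskip
\noindent\underline{Case 4: $P(b_r)<Q(b_r)$ and $P(b_1)<Q(b_1)$.}
Let
\begin{equation*}
\theta=\Pr(J\le r\mid I=1)=\min\{1,Q(r)/p_1\},
\end{equation*}
and take $y_1=a_1$ and $x_1=\theta b_1+(1-\theta)D$. For $k\le r$ we have $y_k\ge a_1$ and $B(b_k)\le Q(b_1)$. Using also the concavity of $Q$, we obtain
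\begin{align*}
&\mathbb{E}[g(I,J)\mid I=1]\\
&\qquad\ge Q(x_1)-M(a_1)+\theta\,[P(a_1)-Q(b_1)]\\
&\qquad\ge(1-\theta)Q(D)+\theta P(a_1)-M(a_1)\ge0.
\end{align*}
It remains to bound $z=(1-\theta)(D-b_1)$. Write $b=b_r=r+h$. Since $p_1\le P(b)<Q(b)\le\frac brQ(r)$, we have $\theta\ge r/b$, and so
\begin{equation*}
z\le h(D-b)/b.
\end{equation*}
We may assume that $z>0$. Then $h\ge1$ and $a_1=D>b_1$, so $W\ge\sum_{k\le r}(b_k-r)\ge rh$. By Eqs.~\eqref{eq:budget} and~\eqref{eq:cost2}, it is enough to show that $z\le(K-1)rh+\sigma$.
\begin{itemize}
\item If $r<K$, then $z\le D\le\sigma$.
\item If $r=K$, then $(K-1)rh+\sigma=K(K-1)b$. From $D\le4K^2$ and $4Kh\le b^2$ we get $z\le4K^2h/b\le Kb$.
\item If $r>K$, then $b\ge4$ and $D/b\le K^2$. Hence $z\le h(K^2-1)\le(K-1)rh$.
\end{itemize}
This proves Eq.~\eqref{eq:goal} in all cases.
\end{proof}

We next ask what remains of Eq.~\eqref{eq:tensor} when the uniform factor is too small or absent. Let $p(x)=p_{\lceil x\rceil}$ and $q(x)=q_{\lceil x\rceil}$ for $x\in(0,d)$. Let $\Omega=\{x\in(0,d):P(x)>Q(x)\}$ and $\Omega'=(0,d)\setminus\Omega$, and define the linear functionals
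\begin{align*}
\Lambda g&=\int_\Omega\big[g(p(x))-g(q(x))\big]\,dx,\\
\Lambda'g&=\int_{\Omega'}\big[g(q(y))-g(p(y))\big]\,dy.
\end{align*}
A subscript indicates the variable on which a functional acts. The factorization below is a multiplicative relative of those used to compare convolutions in the convex order, see e.g.~\cite{KR}.

\begin{lem}\label{lem:factor}
The functionals $\Lambda$ and $\Lambda'$ vanish on affine functions and are non-negative on convex functions. If $\varphi$ is continuous and concave on $[0,1]$ and $F(\bx)=\sum_i\varphi(x_i)$, then
\begin{equation}\label{eq:factor}
F(\bp\otimes\bq)-F(\bmm\otimes\bj)\le\Lambda'_w\Lambda_v\,\varphi(vw),
\end{equation}
where both tensor products have $d^2$ entries.
\end{lem}

\begin{proof}
Each of $\Omega$ and $\Omega'$ is a finite union of intervals at whose endpoints $P=Q$. On each interval of $\Omega$, the non-increasing function $p(\cdot)$ therefore majorizes $q(\cdot)$, and the reverse holds on each interval of $\Omega'$. The first claim follows from the integral form of the Hardy--Littlewood--P\'olya inequality~\cite{MOA}.

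The entries of $\bmm$ are the averages of the derivative $M'$ over unit intervals. By Eq.~\eqref{eq:touch}, the entries of $\bj$ are the averages of $B'$ over the maximal intervals of $[0,d]$ on which $L_{\bj}$ is linear. Jensen's inequality on products of such intervals gives
\begin{equation*}
F(\bmm\otimes\bj)\ge\int_0^d\!\!\int_0^d\varphi\big(B'(x)M'(y)\big)\,dx\,dy.
\end{equation*}
Almost everywhere, $(B',M')$ equals $(p,q)$ on $\Omega$ and $(q,p)$ on $\Omega'$. Subtract this integral from $F(\bp\otimes\bq)=\iint\varphi(p(x)q(y))\,dx\,dy$. The contributions of $\Omega\times\Omega$ and $\Omega'\times\Omega'$ cancel. What remains is the integral over $\Omega\times\Omega'$ of
\begin{multline*}
\varphi(p(x)q(y))+\varphi(q(x)p(y))\\
-\varphi(p(x)p(y))-\varphi(q(x)q(y)),
\end{multline*}
which is the right side of Eq.~\eqref{eq:factor}.
\end{proof}

We measure the worst failure of Eq.~\eqref{eq:main} by
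\begin{equation*}
\varepsilon(d,K)=\max_{\bp,\bq\in\pr}\ \max_{s\ge0}\ \big[L_{\bmm\otimes\bj\otimes\bu_K}(s)-L_{\bp\otimes\bq}(s)\big].
\end{equation*}
The inner maximum is the least total variation distance by which $\bp\otimes\bq$ must be moved for Eq.~\eqref{eq:main} to hold~\cite{HOS}.

\begin{theo}\label{th:error}
For all $d\ge2$ and $K\ge1$,
\begin{equation*}
\frac14-\frac{K}{\sqrt d}\le\varepsilon(d,K)\le\frac14.
\end{equation*}
\end{theo}

\begin{proof}
For the upper bound we may take $K=1$. Fix $t>0$ and apply Lemma~\ref{lem:factor} to $\varphi(z)=\min\{z,t\}=z\psi(z)$, where $\psi(z)=\min\{1,t/z\}$. Let $a=\int_\Omega p=\int_\Omega q$. If $a\in\{0,1\}$, the right side of Eq.~\eqref{eq:factor} is zero. Otherwise, let $X$ be the value of $p(\cdot)$ at a point of $\Omega$ drawn with density $p/a$, and let $X'$ be defined in the same way from $q$. Define $Y$ and $Y'$ likewise on $\Omega'$, with all four variables independent. The right side of Eq.~\eqref{eq:factor} equals
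\begin{equation*}
a(1-a)\,\mathbb{E}\big[\psi(XY')+\psi(X'Y)-\psi(XY)-\psi(X'Y')\big].
\end{equation*}
The first two arguments have the same product as the last two. The larger of the first two is thus at least the smaller of the last two. Since $\psi$ is non-increasing with values in $[0,1]$, the bracket is at most $1$. Hence $f_{\bp\otimes\bq}\le f_{\bmm\otimes\bj}+\frac14$, and Eq.~\eqref{eq:dual} gives $L_{\bmm\otimes\bj}\le L_{\bp\otimes\bq}+\frac14$.

The lower bound is trivial for $d\le16$. For $d>16$, use Lemma~\ref{lem:family} with $\eta=\frac12$ and an even $\ell\in[\sqrt d,\sqrt d+2)$. Then $j_1=\frac12$ and $L_{\bmm}(\ell/2)=\frac12$. The products $j_1m_k$ have mass $\frac12$, and the products $j_im_k$ with $2\le i\le\ell$ and $k\le\ell/2$ have mass $\frac14$. With $n=d+\ell(\ell-1)/2$, we thus have $L_{\bmm\otimes\bj\otimes\bu_K}(Kn)\ge\frac34$. However,
\begin{align*}
L_{\bp\otimes\bq}(Kn)&\le\frac12+\frac{Kn}{2\ell(d-1)}\\
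&\le\frac12+K\,\frac{3\sqrt d+1}{4(d-1)}\le\frac12+\frac K{\sqrt d}.\qedhere
\end{align*}
\end{proof}

A uniform factor of size $o(\sqrt d)$ therefore leaves the worst-case error asymptotically unchanged, while one of size $(\frac12+o(1))\sqrt d$ removes it entirely.

Eq.~\eqref{eq:sum} yields an inequality for every sum of concave functions, and it is unaffected by rescaling the vectors. The next theorem identifies the functions for which tensor products behave in the same way.

\begin{theo}\label{th:class}
Let $\varphi:[0,\infty)\to\mathbb{R}$ be continuous and concave, and let $F(\bx)=\sum_i\varphi(x_i)$. The following are equivalent.
\begin{enumerate}[(i)]
\item $F(c\,\bmm\otimes\bj)\ge F(c\,\bp\otimes\bq)$ for all $c>0$, all $d$ and all $\bp,\bq\in\pr$.
\item The same statement holds for $d=4$.
\item On $(0,\infty)$, the function $\varphi$ is twice continuously differentiable and $z^2\varphi''(z)$ is concave.
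\end{enumerate}
\end{theo}

\begin{proof}
Assume (iii). This condition is invariant under $\varphi(z)\mapsto\varphi(cz)$, so we may take $c=1$. Mixing $\bp$ and $\bq$ with a small amount of $\bu_d$ does the same to $\bmm$ and $\bj$. By continuity, we may thus assume that all entries are at least some $s_0>0$. Let $\omega(z)=z^2\varphi''(z)$ and $\rho(s)=\Lambda_v(v-s)_+\ge0$. Taylor's formula in the variable $v$ gives
\begin{equation*}
\Lambda_v\,\varphi(vw)=\int_{s_0}^1\omega(sw)\,\frac{\rho(s)}{s^2}\,ds.
\end{equation*}
This is a concave function of $w$, so $\Lambda'$ is non-positive on it. Lemma~\ref{lem:factor} now gives (i), which contains (ii).

Assume (ii). For $0<\delta<\frac13$, take
\begin{equation}\label{eq:test}
\begin{aligned}
\bp&=\tfrac16(2+2\delta,\,2-2\delta,\,1,\,1),\\
\bq&=\tfrac16(2,\,2,\,1+\delta,\,1-\delta).
\end{aligned}
\end{equation}
Then $\bmm=\frac16(2,2,1,1)$ and $\bj=\frac16(2+2\delta,2-2\delta,1+\delta,1-\delta)$. Define $A_\delta\varphi(z)=\varphi(z+\delta z)+\varphi(z-\delta z)-2\varphi(z)$. Cancelling common entries gives
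\begin{equation*}
F(c\,\bp\otimes\bq)-F(c\,\bmm\otimes\bj)=(A_\delta^2\varphi)(c/18).
\end{equation*}
Hence $A_\delta^2\varphi\le0$ on $(0,\infty)$. As $\delta\to0$, the functions $\delta^{-4}A_\delta^2\varphi$ converge to $z^2(z^2\varphi'')''$ in the sense of distributions. The distribution $z^2\varphi''$ thus has a non-positive second derivative, so it is a concave function on $(0,\infty)$. In particular it is continuous, and (iii) follows.
\end{proof}

The pair in Eq.~\eqref{eq:test} gives equality in Eq.~\eqref{eq:sum}. That incomparable pairs can do so was observed in Ref.~\cite{HKD}. For $\varphi(z)=(z^\alpha-z)/(1-\alpha)$ with $\alpha>0$, we have $z^2\varphi''(z)=-\alpha z^\alpha$, which is concave exactly when $\alpha\ge1$. Theorem~\ref{th:class} therefore recovers the supermodular range of the R\'enyi entropies, with the Shannon entropy as the case in which $z^2\varphi''(z)$ is linear.

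\section{The supermodularity defect of R\'enyi entropies and catalysis}\label{sec:entropies}

To control the orders $\alpha<1$, we need a lower bound on the entropy of the join. We obtain it from Harris's inequality~\cite{Harris}: under a product probability measure on a rectangle, two down-sets $R$ and $R'$ satisfy $\Pr(R\cap R')\ge\Pr(R)\Pr(R')$.

\begin{theo}\label{th:harris}
For all $\alpha\in(0,\infty)$ and $\bp,\bq\in\pr$,
\begin{equation*}
T_\alpha(\bp\vee\bq)\,T_\alpha(\bu_d)\ge T_\alpha(\bp)\,T_\alpha(\bq).
\end{equation*}
\end{theo}

\begin{proof}
For $z\in[0,1]$, direct integration gives
\begin{equation*}
\frac{z^\alpha-z}{1-\alpha}=\alpha\int_0^1\big(\min\{z,t\}-zt\big)\,t^{\alpha-2}\,dt,
\end{equation*}
where the left side is read as $-z\ln z$ at $\alpha=1$. Summing over the entries of $\bx\in\pr$ shows that $T_\alpha(\bx)$ is the integral of $\alpha t^{\alpha-2}$ over the region $\{(t,y):0<t<y\le f_{\bx}(t)\}$. We substitute $t=y/v$ and use $f_{\bx}(t)\le\min\{1,td\}$. This yields
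\begin{equation*}
T_\alpha(\bx)=\iint_{R_{\bx}}\alpha y^{\alpha-1}\,v^{-\alpha}\,dy\,dv,
\end{equation*}
where
\begin{equation*}
R_{\bx}=\Big\{(y,v)\in(0,1]\times(1,d]:\sum_i\min\Big\{\frac{x_i}y,\frac1v\Big\}\ge1\Big\}.
\end{equation*}
The measure is a finite product measure, each $R_{\bx}$ is a down-set, and $R_{\bu_d}$ is the whole rectangle. By Eq.~\eqref{eq:fmin}, $R_{\bj}=R_{\bp}\cap R_{\bq}$. Harris's inequality completes the proof.
\end{proof}

Define the \emph{supermodularity defect}
\begin{equation*}
\Delta_\alpha(d)=\max_{\bp,\bq\in\pr}\big[H_\alpha(\bp)+H_\alpha(\bq)-H_\alpha(\bmm)-H_\alpha(\bj)\big].
\end{equation*}

\begin{theo}\label{th:renyi}
For $0<\alpha<1$ and $d\ge2$,
\begin{equation}\label{eq:upper}
\Delta_\alpha(d)\le\frac{2}{1-\alpha}\log\cosh\frac{(1-\alpha)\ln d}{4}\le\log\frac{(1+\sqrt d)^2}{4\sqrt d}.
\end{equation}
For fixed $\alpha\in(0,1)$ and $d\to\infty$,
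\begin{equation}\label{eq:asym}
\Delta_\alpha(d)=\frac12\log d-\frac2{1-\alpha}+o(1).
\end{equation}
For fixed $d$ and every integer $\ell$ with $2\le\ell\le d$,
\begin{equation}\label{eq:small}
\liminf_{\alpha\downarrow0}\Delta_\alpha(d)\ge\log\frac{\ell\,(1+\sqrt d)^2}{(\ell+\sqrt d)^2}.
\end{equation}
\end{theo}

\noindent When $d$ is a perfect square, the choice $\ell=\sqrt d$ shows that the last bound in Eq.~\eqref{eq:upper} equals $\sup_{0<\alpha<1}\Delta_\alpha(d)$.

\begin{proof}[Proof of Theorem~\ref{th:renyi}]
Write $Z=Z_\alpha$ and $\gamma=d^{(1-\alpha)/2}$, so that $Z(\bu_d)=\gamma^2$. Define $x,y\in[0,1]$ by
\begin{equation*}
Z(\bp)=1+(\gamma^2-1)x,\qquad Z(\bq)=1+(\gamma^2-1)y.
\end{equation*}
Theorem~\ref{th:harris} states that $Z(\bj)\ge1+(\gamma^2-1)xy$, and Schur-concavity gives $Z(\bj)\le\min\{Z(\bp),Z(\bq)\}$. Combining these with Eq.~\eqref{eq:super}, we find
\begin{align*}
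\frac{Z(\bmm)Z(\bj)}{Z(\bp)Z(\bq)}&\ge1-\frac{[Z(\bp)-Z(\bj)]\,[Z(\bq)-Z(\bj)]}{Z(\bp)Z(\bq)}\\
&\ge1-\chi(x)\chi(y),
\end{align*}
where
\begin{equation*}
\chi(x)=\frac{(\gamma^2-1)x(1-x)}{1+(\gamma^2-1)x}\le\frac{\gamma-1}{\gamma+1}.
\end{equation*}
The last inequality rearranges to $(1-(\gamma+1)x)^2\ge0$. Therefore
\begin{equation}\label{eq:ratio}
\frac{Z(\bp)Z(\bq)}{Z(\bmm)Z(\bj)}\le\frac{(\gamma+1)^2}{4\gamma}=\cosh^2\frac{\ln\gamma}2,
\end{equation}
which is the first bound in Eq.~\eqref{eq:upper}. Since $\log\cosh$ is convex and vanishes at $0$, this bound is at most its value at $\alpha=0$. That value is the second bound.

The upper half of Eq.~\eqref{eq:asym} follows from Eq.~\eqref{eq:ratio}. For the lower half, use Lemma~\ref{lem:family} with $\ell=\lceil\sqrt d\,\rceil$ and $\eta=\gamma^{-1/\alpha}$. As $d\to\infty$, we have $Z(\bp)\sim\gamma$, $Z(\bq)\sim\gamma$ and $Z(\bj)\to2$. By Eq.~\eqref{eq:sub}, $Z(\bmm)\le(2+o(1))\gamma$. The ratio in Eq.~\eqref{eq:ratio} is thus at least $(1-o(1))\gamma/4$, as required.

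Finally, fix $d$ and $\ell$, put $s=1/(1+\sqrt d)$, and use Lemma~\ref{lem:family} with $\eta=s^{1/\alpha}$. As $\alpha\downarrow0$,
\begin{gather*}
Z(\bp)\to1+(d-1)s=\sqrt d,\qquad Z(\bq)\to\ell,\\
Z(\bj)\to1+(\ell-1)s=s\,(\ell+\sqrt d),\\
Z(\bmm)\to\ell+(d-\ell)s=s\sqrt d\,(\ell+\sqrt d).
\end{gather*}
This gives Eq.~\eqref{eq:small}.
\end{proof}

A majorization relation that fails may become true after both sides are tensored with a common distribution, called a catalyst~\cite{JP}, or after passing to many copies. Theorem~\ref{th:renyi} is precise enough to give the exact threshold in both settings. We need the following criterion.

\begin{lem}[Jensen~{\cite[Prop.~3.7]{Jensen}}]\label{lem:jensen}
If finitely supported distributions $\bx,\by$ satisfy $H_\alpha(\bx)>H_\alpha(\by)$ for all $\alpha\in[0,\infty]$, then $\bx^{\otimes n}\prec\by^{\otimes n}$ for all sufficiently large $n$.
\end{lem}

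\begin{theo}\label{th:cat}
Let $K\ge2$ be an integer. The following are equivalent.
\begin{enumerate}[(i)]
\item $d\le16K(K-1)+1$.
\item For every $\bp,\bq\in\pr$ and all sufficiently large $n$,
\begin{equation*}
(\bmm\otimes\bj\otimes\bu_K)^{\otimes n}\prec(\bp\otimes\bq)^{\otimes n}.
\end{equation*}
\item For every $\bp,\bq\in\pr$, some finitely supported distribution $\bos c$ satisfies
\begin{equation*}
\bmm\otimes\bj\otimes\bu_K\otimes\bos c\prec\bp\otimes\bq\otimes\bos c.
\end{equation*}
\end{enumerate}
\end{theo}

\begin{proof}
Let $\bx=\bmm\otimes\bj\otimes\bu_K$, $\by=\bp\otimes\bq$ and $\ell=4K-2$. Condition (i) reads $d\le\ell^2-3$.

Assume (i). Then $d+2+1/d<\ell^2$, that is, $\sqrt d+1/\sqrt d<\ell$. Hence
\begin{equation*}
\frac{(1+\sqrt d)^2}{4\sqrt d}<\frac{\ell+2}4=K.
\end{equation*}
By Eq.~\eqref{eq:upper}, $H_\alpha(\bx)>H_\alpha(\by)$ for $0<\alpha<1$. By Lemma~\ref{lem:known} and $K\ge2$, the same holds at all other orders in $[0,\infty]$. Lemma~\ref{lem:jensen} gives (ii).

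Assume (ii). Following Ref.~\cite{DFLY}, take
\begin{equation*}
\bos c=\frac1n\bigoplus_{i=0}^{n-1}\bx^{\otimes i}\otimes\by^{\otimes(n-1-i)}.
\end{equation*}
The vectors $\bx\otimes\bos c$ and $\by\otimes\bos c$ differ only in the summands $\frac1n\bx^{\otimes n}$ and $\frac1n\by^{\otimes n}$, so (iii) holds.

Suppose that (i) fails. Padding with zeros commutes with the meet and join, so it suffices to refute (iii) for $d=\ell^2-2$. For this value,
\begin{multline*}
4\ell(1+\sqrt d)^2-(\ell+2)(\ell+\sqrt d)^2\\
=2(\ell-2)\big(\ell^2-1-\ell\sqrt d\big).
\end{multline*}
This is positive, since $\ell>2$ and $(\ell^2-1)^2-\ell^2d=1$. Eq.~\eqref{eq:small} then gives $\Delta_\alpha(d)>\log K$ for small $\alpha>0$, so some pair has $H_\alpha(\bx)<H_\alpha(\by)$. As $H_\alpha$ is additive and Schur-concave, this pair has no catalyst.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

No uniform factor of bounded size turns the direct-sum precursor of Ref.~\cite{SJDC} into a tensor-product relation valid in all dimensions. The size required for all pairs on $d$ outcomes is exactly $\lceil(1+\sqrt{4d+1})/4\rceil$, and catalysts or many copies save only a factor that tends to $2$. Two statements do survive independently of the dimension: majorization up to the optimal error $1/4$, and the exact inequality for concave $\varphi$ with $z^2\varphi''(z)$ concave.

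We have not determined the limiting error $\varepsilon(d,K)$ when $K/\sqrt d$ tends to a constant in $(0,\frac12)$, nor the exact value of $\Delta_\alpha(d)$ for fixed $\alpha$ and $d$. It would also be useful to know how large the catalysts in Theorem~\ref{th:cat} must be.

\end{document}
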